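\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\begin{frontmatter}

\title{Online bin stretching lower bounds: $7/5$ for $17$ bins and for $19$ or more bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online bin stretching, items that are known to fit into $m$ unit bins arrive one at a time. Each must be assigned at once to one of $m$ bins, and the largest load should be as small as possible. Lhomme, Romane, Catusse and Brauner proved by computer search that no deterministic algorithm guarantees a load below $15/11$ when $m$ is $6$, $7$ or $8$. For $m\geq 9$, the best published lower bound is $4/3$.

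We prove the lower bound $7/5$ for deterministic algorithms, for $m=17$ and for every $m\geq 19$. The proof uses five item sizes and can be checked by hand. A counting argument shows that the algorithm needs a reserve of empty bins, and an adaptive argument forces it to spend one of them. The bounds for $m\leq 16$ and for $m=18$, including those for $6$, $7$ and $8$ bins, are not improved.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

An online algorithm commits to each decision before it sees the rest of its input. In \textit{online bin stretching}, a problem due to Azar and Regev~\cite{AR}, the input is a sequence of items, and each item has to be assigned to one of $m$ bins when it arrives. The algorithm is promised that the whole sequence could be packed into $m$ bins of size $1$. Its own bins may overflow, and its cost is the largest load. In scheduling terms, this is makespan minimization on identical machines when the optimal makespan is given in advance.

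Here is an example of the choices that the algorithm faces. Suppose that it wants to keep all loads below $7/5$ and that it receives $m$ items of size $1/5$. A bin with two of these items can no longer take an item of size $1$, so the algorithm should not form many pairs. A bin with even one of them can no longer take two items of size $3/5$, so the algorithm would like to keep some bins empty. But each empty bin has to be paid for with a pair.

Gabay, Brauner and Kotov~\cite{GBK} turned such dilemmas into a finite game that a computer can solve. Faster searches followed~\cite{BS,LRCB}, and Lhomme, Romane, Catusse and Brauner~\cite{LRCB} reached the bound $15/11$ for $6$, $7$ and $8$ bins. Each search concerns a single value of $m$, and its cost grows quickly with $m$. To our knowledge, no bound above $4/3$ has been published for any $m\geq 9$, and no bound above $56/41\approx 1.366$ for any $m$.

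We show that every deterministic algorithm can be forced to a load of $7/5$ when $m=17$ or $m\geq 19$. In this range, the bound of~\cite{LRCB} therefore holds with a larger constant. We do not obtain a better constant for the values $m=6,7,8$ themselves.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:game} recalls the game and the known bounds. Section~\ref{sec:tests} gives inequalities that the algorithm must satisfy at all times. Section~\ref{sec:count} counts the empty bins that it needs, and Section~\ref{sec:force} shows how to take one of them away. The theorem is stated and proved in Section~\ref{sec:results}.

\section{Online bin stretching}\label{sec:def}

\begin{definition}[Instance]
An \textit{instance} for $m$ bins is a finite sequence of positive numbers, the items, that can be split into $m$ groups of sum at most $1$ each.
\end{definition}

\begin{definition}[Algorithm]
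A \textit{deterministic online algorithm} assigns each item to one of $m$ bins, as a function of this item and of the earlier ones. The \textit{load} of a bin is the sum of the items assigned to it.
\end{definition}

All algorithms in this paper are deterministic.

\begin{definition}[Optimal stretching factor]
Let $R(I,A)$ be the largest load produced by the algorithm $A$ on the instance $I$. The \textit{optimal stretching factor} for $m$ bins is
$$s^*(m)=\inf_A\;\sup_I\;R(I,A).$$
\end{definition}

\section{Proving lower bounds}\label{sec:game}

We work in the game of~\cite{GBK}. Fix integers $t>g$ and multiply all sizes by $g$. An adversary sends items with sizes in $\{1,\dots,g\}$, which must fit into $m$ bins of size $g$. It wins when some load reaches $t$. If it can win against every algorithm, then $s^*(m)\geq t/g$.

The published lower bounds are the following:
\begin{itemize}
\item The bound $4/3$ holds for $m=2$ by Kellerer, Kotov, Speranza and Tuza~\cite{KKST}, and for every $m\geq 2$ by Azar and Regev~\cite{AR}.
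\item The searches of~\cite{GBK,BSSV3,BS} give $19/14$ for $3\leq m\leq 8$. B\"ohm and Simon~\cite{BS} also obtain $112/82=56/41$ for $m=3$.
\item Lhomme et al.~\cite{LRCB} obtain $15/11$ for $m=6,7,8$.
\end{itemize}
On the side of algorithms:
\begin{itemize}
\item The factor $4/3$ is achievable for $m=2$~\cite{KKST}, and $11/8$ for $m=3$~\cite{BSSV3}.
\item Lieskovsk\'y~\cite{L} found algorithms by computer search for $4\leq m\leq 8$.
\item The factor $3/2$ is achievable for every $m$~\cite{BSSV}, and $139/93$ for $m\geq 60000$~\cite{BLSSS}.
\end{itemize}

From now on, $g=5$ and $t=7$. We call an item by its size (a one, a two, and so on), and we say that items \textit{fit} into some bins if they can be packed into that many bins of size $5$.

\begin{definition}[Safe algorithm and position]
An algorithm is \textit{safe} if it keeps all loads at most $6$ on every sequence of items from $\{1,\dots,5\}$ that fits into $m$ bins. A \textit{position} is such a sequence, together with the loads that the algorithm produces on it.
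\end{definition}

To prove $s^*(m)\geq 7/5$, it is enough to show that there is no safe algorithm. In Sections~\ref{sec:tests} to~\ref{sec:force}, we suppose that a safe algorithm is given, and all positions refer to it.

\section{Testing a position with large items}\label{sec:tests}

At any time, the adversary may end the game with a batch of large items. A safe algorithm must have room for every such batch. This principle is standard: it underlies the proof in~\cite{AR}, it serves as a pruning rule in~\cite{BS}, and it appears in~\cite{BLSSS} as a comparison between ``threats'' and blocked bins. We need four forms of it.

\begin{notation}
In a position, $e$ is the number of empty bins, $h_i$ is the number of bins of load at least $i$, and $N$ is the total size of the items.
\end{notation}

\begin{property}\label{tests}
Consider a position with sequence $I$, and an integer $0\leq q<m$.
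\begin{enumerate}
\item[(a)] If $I$ and $m-q$ fives fit into $m$ bins, then $h_2\leq q$.
\item[(b)] If $I$ and $m-q$ fours fit into $m$ bins, then $h_3\leq q$.
\item[(c)] If $I$ and $m-q$ threes fit into $m$ bins, then $h_4\leq q+e$.
\item[(d)] If $I$, one three and $m-q-1$ fours fit into $m$ bins, then $h_4\leq q$.
\end{enumerate}
\end{property}

\begin{proof}
In each case, send the $m-q$ additional items after $I$.

In (a), (b) and (d), any two of these items have total size at least $7$, so they go to $m-q$ distinct bins. After $I$, these bins must have had load at most $1$, $2$ and $3$ respectively. Hence $m-h_2$, $m-h_3$ and $m-h_4$ respectively are at least $m-q$.

In (c), an empty bin takes at most two threes, a bin of load $1$, $2$ or $3$ takes at most one, and the other bins take none. Hence $m-h_4+e\geq m-q$.
\end{proof}

When most items are ones, test (a) depends only on the total size.

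\begin{property}\label{volume}
Let $m\geq 17$. Consider a position with $m-1$ or $m$ ones and at most seven other items, which are all twos except for at most one three. Then
$$5h_2\leq N+4.$$
\end{property}

\begin{proof}
Pack the items larger than $1$ two per bin, the last one possibly alone. This uses at most four bins, each of load between $2$ and $5$. Fill them to exactly $5$ with ones, which takes at most $12\leq m-1$ ones, and pack the remaining ones five per bin. The items now occupy $q=\lceil N/5\rceil$ bins, and $q<m$ because $N\leq m+15$. Each other bin can hold a five, so Property~\ref{tests}(a) gives $h_2\leq\lceil N/5\rceil$.
\end{proof}

\section{Counting the empty bins that are needed}\label{sec:count}

Suppose that the adversary sends many twos. By test (b), the algorithm cannot spread them over many bins. If it stacks them, it creates bins that cannot take a three, and test (c) asks for one empty bin in return for each of these. The following quantity combines the two tests.

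\begin{definition}[Potential]
The \textit{potential} of a position is $\Phi=h_3+h_4-e$. Equivalently, $\Phi$ is the sum over all bins of $\varphi(\ell)$, where $\ell$ is the load of the bin and
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\ell$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$\\
\hline
$\varphi(\ell)$ & $-1$ & $0$ & $0$ & $1$ & $2$ & $2$ & $2$\\
\hline
\end{tabular}
\end{center}
\end{definition}

\begin{property}\label{potential}
Consider a position in which no bin has load $4$, and whose items are $u$ ones, $v$ twos and $w\in\{0,1\}$ threes. Let $j\geq 1$ be an integer such that
$$u\leq m-w,\qquad v\leq 2j+w,\qquad u+4j\leq 2(m-w).$$
Then $\Phi\leq v+w-j$.
\end{property}

\begin{proof}
Send $2j+w-v$ more twos, so that there are $2j+w$ twos in all. We give two packings of the extended sequence, which show in particular that these twos may be sent. In both packings, $w$ bins hold a two and a three. The other $m-w$ bins, of which there are at least $2j$, are used as follows.
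\begin{itemize}
\item In the first packing, $j$ of them hold two twos each, and the remaining $m-w-j$ hold an additional four each. All $m-w$ have room for a one, and $u\leq m-w$. By Property~\ref{tests}(b), the new position has $h_3\leq j+w$.
\item In the second packing, each of them holds an additional three, and $2j$ of them also hold a two. The others have room for $2(m-w-2j)\geq u$ ones. By Property~\ref{tests}(c), the new position has $h_4-e\leq w$.
\end{itemize}
The new potential $\Phi'$ therefore satisfies $\Phi'\leq j+2w$.

Now take a bin that had load $\ell\neq 4$ and that receives $i\geq 1$ of the new twos, so that $\ell+2i\leq 6$. The possible cases are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$(\ell,i)$ & $(0,1)$ & $(0,2)$ & $(0,3)$ & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$ & $(3,1)$\\
\hline
$\varphi(\ell+2i)-\varphi(\ell)$ & $1$ & $3$ & $3$ & $1$ & $2$ & $2$ & $2$ & $1$\\
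\hline
\end{tabular}
\end{center}
The increase is always at least $i$. Summing over the bins gives $\Phi'\geq\Phi+2j+w-v$. Together with $\Phi'\leq j+2w$, this is the claim.
\end{proof}

Like the adversary of~\cite{AR}, ours opens with a run of equal items. It stops after $m-1$ ones, so that one offline bin can be kept free of ones. This free bin is what makes test (d) available in the next section.

\begin{notation}
The \textit{opening} is the position reached after $m-1$ ones. We write $p$ for its number of bins of load $2$.
\end{notation}

\begin{property}\label{opening}
Let $m\geq 3$. In the opening, all loads are at most $2$ and exactly $p+1$ bins are empty. Moreover,
$$m\leq 4p+6.$$
\end{property}

\begin{proof}
The $m-1$ ones and $m$ fours fit into $m$ bins, so $h_3=0$ by Property~\ref{tests}(b). The ones thus occupy $m-1-p$ bins, which gives $e=p+1$ and $\Phi=-(p+1)$.

Apply Property~\ref{potential} with $u=m-1$, $v=w=0$ and $j=\lfloor (m+1)/4\rfloor$. We get $\lfloor (m+1)/4\rfloor\leq p+1$, that is, $m+1\leq 4p+7$.
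\end{proof}

So the algorithm has to form about $m/4$ pairs of ones, while test (a) allows only about $m/5$. For large $m$ this is already a contradiction. For smaller $m$, rounding leaves the algorithm just enough empty bins, and the adversary has to remove one.

\section{Forcing the use of an empty bin}\label{sec:force}

After the opening, the algorithm would like to put the twos into the bins of load $2$, since these bins cannot take a five anyway. We show that test (d) forbids this for as long as the algorithm leaves its empty bins untouched. The twos then go to bins of load $1$, and test (a) lets this go on for only a few steps.

\begin{definition}[Positions $R_k$ and $Q_k$]
A position with $m-1$ ones is of type $R_k$ or $Q_k$ if its other items and its loads are as below, all remaining bins having load $1$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Type & Other items & Bins of load $5$ & Bins of load $2$ & Empty bins\\
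\hline\hline
$R_k$ & $2k$ twos & $k$ & $p$ & $p+1$\\
\hline
$Q_k$ & $2k+1$ twos & $k$ & $p+1$ & $p$\\
\hline
\end{tabular}
\end{center}
\end{definition}

By Property~\ref{opening}, the opening is of type $R_0$.

\begin{property}\label{force}
Suppose that $17\leq m\leq 5p+2$. By sending twos after the opening, the adversary reaches a position of type $Q_k$ for some $k$ with $0\leq k\leq m-5p$.
\end{property}

\begin{proof}
Consider a position of type $R_k$ with $k\leq 3$, and send a two. It cannot go to a bin of load $5$.

It cannot go to a bin of load $2$ either, as this would give $h_4=k+1$. Indeed, the current items, one three and $m-k-1$ fours fit into $k$ bins $\{2,2,1\}$, one bin $\{2,3\}$ and $m-k-1$ bins $\{4,1\}$. Hence $h_4\leq k$ by Property~\ref{tests}(d).

So the two goes to a bin of load $0$ or $1$. We then have $h_2=p+k+1$ and $N=m+4k+1$. Property~\ref{volume} gives $5(p+k+1)\leq m+4k+5$, that is,
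\begin{equation}\label{rank}
k\leq m-5p\leq 2.
\end{equation}
If the chosen bin was empty, the position is of type $Q_k$ and we are done.

Otherwise, that bin now has load $3$. Send another two, so that $N=m+4k+3$. By Property~\ref{volume},
$$5h_2\leq m+4k+7\leq 5p+4k+9<5(p+k+2),$$
so this two does not go to a bin of load $0$ or $1$. If it went to a bin of load $2$, we would have $h_3=k+2$. But $k+1$ bins with two twos each and $m-k-1$ bins with a four each leave room for all the ones, so $h_3\leq k+1$ by Property~\ref{tests}(b). The two therefore goes to the bin of load $3$, and the position is of type $R_{k+1}$.

Start from the opening and repeat this step. By~\eqref{rank}, type $R_3$ is never reached. Hence the process stops in a position of type $Q_k$ with $k$ satisfying~\eqref{rank}.
\end{proof}

It remains to profit from the lost empty bin. Let us first follow one line of play for $m=17$ and $p=3$. In a position of type $Q_1$, five bins have load at least $2$ and $N=22$. The adversary now sends a three. The items still fit into five bins, so the three must go to a bin of load $2$. This leaves two bins of load $5$ and three empty bins, so $\Phi=1$. Six more twos raise the potential to at least $7$, whereas tests (b) and (c) require $h_3\leq 5$ and $h_4-e\leq 1$. One of the two tests fails, and the adversary wins with fours or with threes.

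\section{Results}\label{sec:results}

\begin{theorem}\label{main}
Let $m=17$ or $m\geq 19$. Every deterministic online bin stretching algorithm for $m$ bins reaches a load of at least $7/5$ on some instance whose item sizes are multiples of $1/5$. In particular,
$$s^*(m)\geq\frac{7}{5}.$$
\end{theorem}

\begin{proof}
Suppose that a safe algorithm exists. By Property~\ref{opening}, $m\leq 4p+6$. If $m\geq 19$, this gives $p\geq 4$, and so $m\leq 4p+6\leq 5p+2$. If $m=17$, it gives $p\geq 3$, and again $m\leq 5p+2$.

By Property~\ref{force}, the adversary reaches a position of type $Q_k$ with $0\leq k\leq m-5p\leq 2$. In this position, $h_2=p+k+1$ and $\Phi=2k-p$. We claim that
\begin{equation}\label{room}
m\geq 4p+4\ \text{ if } k=0,\qquad m\geq 4p+5\ \text{ if } k\geq 1.
\end{equation}
If $p\geq 4$, this follows from $m\geq 5p+k\geq 4p+4+k$. Otherwise, $p=3$ and $m=17=4p+5$.

\medskip
\noindent\textit{Case $k=0$.} Send a one, so that $N=m+2$. By Property~\ref{volume},
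$$5h_2\leq m+6\leq 5p+8<5(p+2),$$
so the one does not go to a bin of load $1$. It goes to an empty bin or to a bin of load $2$. In both cases, the potential becomes $1-p$ and no bin has load $4$.

Apply Property~\ref{potential} with $u=m$, $v=1$, $w=0$ and $j=p+1$. Its first two conditions clearly hold. The third reads $m\geq 4p+4$ and holds by~\eqref{room}. We obtain $\Phi\leq -p$, a contradiction.

\medskip
\noindent\textit{Case $k\geq 1$.} Send a three, so that $N=m+4k+4$. By Property~\ref{volume},
$$5h_2\leq m+4k+8\leq 5p+4k+10<5(p+k+2),$$
so the three does not go to a bin of load $0$ or $1$. It cannot go to a bin of load $5$, so it goes to a bin of load $2$. The potential becomes $2k+2-p$ and no bin has load $4$.

Apply Property~\ref{potential} with $u=m-1$, $v=2k+1$, $w=1$ and $j=p+1$. Its first condition is an equality, and the second holds because $k\leq 2\leq p+1$. The third reads $m\geq 4p+5$ and holds by~\eqref{room}. We obtain $\Phi\leq 2k+1-p$, a contradiction.

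\medskip
There is thus no safe algorithm. Dividing all sizes by $5$ gives the theorem.
\end{proof}

Table~\ref{table} places the theorem among the published lower bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Bins & $3$ & $4,5$ & $6,7,8$ & $9,\dots,16$ & $17$ & $18$ & $\geq 19$\\
\hline\hline
Published bound & $56/41$ & $19/14$ & $15/11$ & $4/3$ & $4/3$ & $4/3$ & $4/3$\\
\hline
Theorem~\ref{main} & -- & -- & -- & -- & $\mathbf{7/5}$ & -- & $\mathbf{7/5}$\\
\hline
\end{tabular}
\end{center}
\caption{Lower bounds on $s^*(m)$}
\label{table}
\end{table}

\section{Conclusion and perspectives}

For $17$ bins and for $19$ or more bins, no deterministic algorithm has a stretching factor below $7/5$. Lhomme et al.~\cite{LRCB} suggest that the bound $19/14$ holds in general. Together with the published results, Theorem~\ref{main} confirms this for every $m\geq 3$ except the nine values $9,\dots,16$ and $18$, which remain open.

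The proof shows why it misses the two largest of these values. For $m=18$ and $p=3$, the condition $m\leq 5p+2$ fails: from a position of type $Q_1$, test (a) no longer keeps the three out of the bins of load $1$. For $m=16$ and $p=3$, the three is forced, but the condition $m\geq 4p+5$ fails by one. These positions are natural starting points for a computer search with finer item sizes.

Finally, Property~\ref{potential} gives a winning condition for the adversary that takes $O(m)$ time to check and that stands for a whole run of twos followed by large items. Conditions of this kind for larger values of $g$ might help a search to go past $15/11$ for $6$, $7$ and $8$ bins.

\end{document}
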